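# Polynomial Learnability of Rational Sets in Groups and Cancellative Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abe proved that nondeterministic automata over at most two letters are polynomially learnable once words with the same letter counts are identified, and To extended this to every fixed alphabet. With no identification, automata are cryptographically hard to learn. We locate the boundary between these results among all cancellative congruences, and in particular among all finitely generated groups. Let $M$ be the quotient monoid. Assuming a polynomial-stretch pseudorandom generator in $\mathrm{NC}^0$ secure against polynomial-size circuits, automata are polynomially learnable modulo $M$, with sample size independent of example length, if and only if $M$ embeds in a virtually abelian group. The same condition characterizes, unconditionally, the existence of a polynomial normal form of Abe's kind, learnability by statistical queries, and representability by halfspaces in polynomial dimension. Under the assumption, and for monoids with polynomial-time word problem, membership queries add exactly one learnable case, provided that the number of labels depends only polylogarithmically on length. That case is deterministic automata over the free monoid.

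## 1 Introduction

We study the problem of learning a regular language up to an equivalence on words. Let $\Sigma$ be a finite alphabet and let $\pi:\Sigma^*\to M$ be a morphism onto a monoid. An automaton accepting $L$ defines the *rational set* $\pi(L)\subseteq M$, and with it the concept

$$[L]=\{w\in\Sigma^* \mid \pi(w)\in\pi(L)\}.$$

When $\pi$ counts letters, these concepts are the semilinear sets, with examples written in unary. When $\pi$ is the identity, they are the regular languages.

Abe [1] showed that the first class is learnable for at most two letters. He contrasted this with the hardness of the second class, due to Kearns and Valiant [15]. The contrast raises the question of what a congruence must forget about a word for automata to become learnable. One might expect it to be enough that the words of each length fall into polynomially many classes. We show that much more is needed, and give the exact condition for every cancellative $M$. This covers all finitely generated groups, all partial commutations, and equivalence under Parikh matrices [18].

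## 2 Results and Significance

Call $M$ *virtually abelian* if it embeds in a group with an abelian subgroup of finite index, and define *virtually nilpotent* likewise. Our main result (Theorem 5.4) assumes a local pseudorandom generator of polynomial stretch. It states that **automata modulo a cancellative monoid $M$ are polynomially learnable, in Abe's unary model, exactly when $M$ is virtually abelian.** Rational subsets of such monoids are semilinear in each of finitely many cosets. Up to finite extensions, then, Abe's family is the only learnable one.

For example, take the two-letter case of Abe's theorem and record one more number, the count of $ab$ as a scattered subword. Words of length at most $\ell$ now fall into $O(\ell^4)$ classes. Under the assumption, even deterministic automata are not learnable modulo this equivalence, with or without membership queries (Corollary 5.1).

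We also obtain the boundary without any assumption (Theorem 5.3). Abe's algorithm rests on a normal form that writes every concept as a union of sets from one polynomial-size list. Such a list exists exactly in the virtually abelian case. The same is true of efficient statistical query learners and of halfspace representations in polynomial dimension.

Figure 1 gives the full classification. If the sample may grow polynomially with example length, as in Abe's second model, the boundary moves to the virtually nilpotent monoids. Angluin's theorem on learning deterministic automata with queries [2] is an isolated case: it fails in every proper cancellative quotient with polynomial-time word problem, except the virtually abelian ones.

| $M$ | NFA, DFA learnable | NFA with queries | DFA with queries | CFG learnable | Predictable |
|---|---|---|---|---|---|
| finite | yes | yes | yes | yes | yes |
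| infinite, virtually abelian | yes | yes | yes | no | yes |
| other virtually nilpotent | no | no | no | no | yes |
| $\Sigma^*$, two or more letters | no | no | yes | no | no |
| all others | no | no | no | no | no |

*Figure 1: The classification for cancellative $M$. Negative entries use Assumption A of Section 3. Negative entries in the query columns also require a polynomial-time word problem.*

Several cases were known. Learnability modulo letter counts is due to Abe and To [23]; see also Kopczyński and To [16]. Our positive result adapts their argument to finite extensions. The row for $\Sigma^*$ follows, under other assumptions, from [2, 3, 15, 21].

Daniely and Vardi [7] derived many hardness results from local generators, including one for automata over the free monoid. We follow their idea of placing seed positions in the examples. We combine it with the tree construction of [9] and with the idea of Angluin and Kharitonov [3] that malformed queries should have predictable answers. The growth theorems of Gromov [11] and Grigorchuk [10] divide our lower bound into two cases.

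The main new step is the nilpotent case. There short examples can be memorized, so hardness must come from loops, whose effects are merged into a few integers. Moreover, Bodart [6] showed that rational subsets of the Heisenberg group are images of bounded regular languages, just as semilinear sets are. We show that two integers, a sum and a sum of squares, can nevertheless force the iteration counts of any fixed number of loops. An automaton can then read those counts one after another.

## 3 The Learnability Models

A learner is given a bound $s$ on the size of the target, and parameters $\epsilon,\delta$. It receives labeled examples from an unknown distribution on $\Sigma^*$. With probability at least $1-\delta$ it must output a polynomial-time evaluable hypothesis with error at most $\epsilon$. The hypothesis need not be an automaton. The morphism $\pi$ is fixed, and all polynomials may depend on it.

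A class is *polynomially learnable* if this is possible with $\mathrm{poly}(s,1/\epsilon,1/\delta)$ examples, in time polynomial in these parameters and the total length of the sample. This is the model Abe uses for unary encodings.

In the next three models the distribution is supported on words of length at most $\ell$, and $\ell$ is given.

- A class is *predictable* if it can be learned from examples in time $\mathrm{poly}(s,\ell,1/\epsilon,1/\delta)$ (cf. [20]).
- A class is *learnable with queries* if it can be learned in that time from examples and membership queries, using $\mathrm{poly}(s,\log\ell,1/\epsilon,1/\delta)$ labels in total.
- A class is *SQ-learnable* if it can be learned, with probability at least $3/4$, from $\mathrm{poly}(s,\ell,1/\epsilon)$ statistical queries [14] of tolerance $1/\mathrm{poly}(s,\log\ell,1/\epsilon)$. Such a query returns the expectation of a $[-1,1]$-valued function of a labeled example, to within the tolerance. We place no computational restriction on this learner or its hypothesis.

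A polynomially learnable class is both predictable and learnable with queries.

Some hardness assumption is needed for our main theorem, since if $P=NP$ then automata over $\Sigma^*$ are learnable by Occam's razor [5]. We use the following one, which is standard in cryptography (see [12, 13]).

**Assumption A.** *For some $\tau>0$ there are maps from $n$ bits to $\lceil n^{1+\tau}\rceil$ bits, each output depending on a bounded number of inputs, whose value on a uniform seed is distinguished from uniform with advantage $n^{-\omega(1)}$ by every polynomial-size circuit family.*

By composing a bounded number of times and truncating, we may take the output length to be $n^2$.

## 4 Classes of Concepts Under Consideration

Throughout, $M$ is cancellative: each of $fg=fh$ and $gf=hf$ implies $g=h$. The *word problem* asks whether $\pi(u)=\pi(v)$.

**Automata and grammars.** In the classes $\mathrm{NFA}(\pi)$, $\mathrm{DFA}(\pi)$ and $\mathrm{CFG}(\pi)$, a nondeterministic automaton, a (possibly partial) deterministic automaton, or a context-free grammar with language $L$ represents $[L]$. Size is the number of states, or the total length of the productions.

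**Normal forms.** A class has a *polynomial dictionary* if, for each $s$, there is a family $\mathcal D_s$ of $\mathrm{poly}(s)$ sets such that every concept of size at most $s$ is a union of members of $\mathcal D_s$. It has *polynomial dimension* if, for each $s$, there is a map $\Phi_s:\Sigma^*\to\mathbb R^{\mathrm{poly}(s)}$ such that every such concept has the form $\{w\mid\langle\theta,\Phi_s(w)\rangle>0\}$.

**Boxes.** Let $[n]=\{0,\dots,n-1\}$. A *box* is a set $F_1\times\dots\times F_k$, where the $F_i$ are arbitrary subsets of $[n]$.

Let $\beta(\ell)$ be the number of values of $\pi$ on words of length at most $\ell$. We need two algebraic facts.

**Fact 4.1** (Wolf [24] and Gromov [11] for groups; Grigorchuk [10] for cancellative semigroups). *The function $\beta$ is bounded by a polynomial if and only if $M$ is virtually nilpotent.*

In that case the word problem is in $P$, because finitely generated virtually nilpotent groups are groups of integer matrices [22].

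**Fact 4.2.** *If $M$ generates a group $G$, and $N$ is a normal subgroup of finite index, then finitely many elements of $M\cap N$ generate $N$.*

*Proof.* A submonoid of a finite group is a subgroup, so $M$ maps onto $G/N$. Fix coset representatives in $M$, with $1$ representing $N$. The group $N$ is generated by the *Schreier generators* $g\pi(\alpha)h^{-1}$, where $\alpha\in\Sigma$, $g$ is a representative, and $h$ represents $Ng\pi(\alpha)$. Choose $h'\in M$ with $hh'\in N$. Then $g\pi(\alpha)h^{-1}=(g\pi(\alpha)h')(hh')^{-1}$, and both bracketed elements lie in $M\cap N$. □

We also use the usual rewriting of a closed path in the coset graph. If $f$ is a product of $j$ elements of $\pi(\Sigma)^{\pm1}$ and lies in $N$, and $g$ is a representative, then $gfg^{-1}$ is a product of $j$ Schreier generators or their inverses.

## 5 Technical Details

### 5.1 Learnability Result for Virtually Abelian Monoids

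**Theorem 5.1.** *If $M$ is virtually abelian, then $\mathrm{NFA}(\pi)$ has a polynomial dictionary and is polynomially learnable with automata as hypotheses.*

Let $M$ generate the virtually abelian group $G$, and fix a normal subgroup $N\cong\mathbb Z^m$ of finite index.

#### 5.1.1 The Normal Form Lemma

The following argument is adapted from [1, 23].

**Lemma 5.1.** *There is a polynomial $p$ with the following property. If an $s$-state automaton accepts $L$ and $w\in L$, then $w\in[K]$ for some language*

$$K=u_0z_1^*u_1\cdots z_m^*u_m\subseteq L,$$

*where all $u_i,z_i$ have length at most $p(s)$ and all $\pi(z_i)$ lie in $N$.*

*Proof.* Let the automaton also record the coset of the prefix read so far. It now has $S=s[G:N]$ states.

To a cycle labeled $z$, based at a state with coset $Ng$, associate the vector $g\pi(z)g^{-1}\in N$. As $N$ is abelian, this depends only on the coset of $g$. Inserting the cycle at any visit to its base state multiplies the value of a run on the left by this vector. Cycles of length at most $S$ have vectors with entries bounded in absolute value by some integer $B=O(S)$, with $B\ge1$.

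Take an accepting run on $w$. Mark its last position and the first visit to each state. If the run is longer than $S^2$, two consecutive marks are more than $S$ steps apart. We can then delete a cycle of length at most $S$ without deleting a mark. Repeating this leaves an accepting run $\rho$ of length at most $S^2$ that visits all the original states.

For each vector of a deleted cycle, record its multiplicity and retain one cycle having that vector. By Cramer's rule, any $m+1$ of these vectors satisfy a nontrivial integer relation with coefficients bounded by $H=m!B^m$ in absolute value.

Suppose that $m+1$ multiplicities exceed $H$. Take such a relation among their vectors, with some coefficient positive. Subtract its coefficients repeatedly from the multiplicities until one of them is at most $H$. No multiplicity becomes negative, the weighted sum of the vectors is unchanged, and fewer multiplicities exceed $H$. We may therefore assume that at most $m$ do.

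Insert the cycles of multiplicity at most $H$ into $\rho$, each the required number of times. The resulting run has length at most $S^2+(2B+1)^mHS$. Insert the remaining cycles under stars, padding with empty words if there are fewer than $m$. This gives $K$. □

#### 5.1.2 Proof of Theorem 5.1

Let $\mathcal D_s$ consist of all sets $[u_0z_1^*u_1\cdots z_m^*u_m]$ in which the words have length at most $p(s)$ and $\pi(z_i)\in N$. By Lemma 5.1 it is a dictionary. Each member depends only on the values of its $2m+1$ words, so $|\mathcal D_s|\le\beta(p(s))^{2m+1}$, which is polynomial. Breadth-first search lists representative words in polynomial time.

Put $g_i=\pi(u_0\cdots u_{i-1})$ and $v_i=g_i\pi(z_i)g_i^{-1}$. A word $w$ belongs to the member above exactly when $\pi(w)\pi(u_0\cdots u_m)^{-1}$ lies in $N$ and is a nonnegative integer combination of $v_1,\dots,v_m$. This is an integer program in a fixed number of variables, and is decidable in polynomial time [17].

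The learner outputs an automaton for the union of all members that contain no negative example. This hypothesis is consistent with the sample. At most $2^{|\mathcal D_s|}$ concepts can be output, so $\epsilon^{-1}(|\mathcal D_s|+\ln\delta^{-1})$ examples suffice [5]. □

### 5.2 Grids in the Remaining Monoids

All our lower bounds for automata use one structure. A *$k$-grid* consists of a constant $\kappa$ and, for infinitely many $n$, languages $L_x$ and words $w_x\in L_x$ indexed by $x\in[n]^k$. Writing $L_F=\bigcup_{x\in F}L_x$, we require the following.

- **(G1)** $|w_x|\le n^\kappa$, and $w_x\in[L_y]$ only if $x=y$.
- **(G2)** For every box $F$, a DFA with at most $\kappa n^2$ states accepts $L_F$.
- **(G3)** If the word problem is in $P$, then $\{x\mid w\in[vL_x]\}$ can be computed in polynomial time from words $v,w$ and the list of all $w_x$.

The constant $\kappa$ may depend on $k$, but the exponent in (G2) does not. Below, $k$ is always fixed before $n$ tends to infinity.

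**Theorem 5.2.** *If $M$ is not virtually abelian, it has a $k$-grid for every $k$. If $M$ is not virtually nilpotent, the grid can be chosen with $|w_x|\le kn$.*

#### 5.2.1 Proof When $M$ Is Not Virtually Nilpotent

By Fact 4.1, infinitely many $n$ satisfy $\beta(n)>(n+1)n^{2k}$. For each of them there is a length $h\le n$ with $|\pi(\Sigma^h)|>n^{2k}$. We choose sets $A_1,\dots,A_k\subseteq\Sigma^h$ of $n$ words each, so that $\pi$ is injective on every product $A_1\cdots A_j$.

Let $P=\pi(A_1\cdots A_{j-1})$, with $P=\{1\}$ if $j=1$. Add words $u$ to $A_j$ one at a time, requiring

$$p\,\pi(u)\ne p'\pi(u')$$

for all $p,p'\in P$ and all earlier $u'\in A_j$. By left cancellation, each triple $(p,p',u')$ excludes at most one value of $\pi(u)$. There are fewer than $n^{2k}$ triples, so a choice is always available. Right cancellation gives $p\,\pi(u)\ne p'\pi(u)$ for $p\ne p'$. Injectivity is therefore preserved.

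Index each $A_j$ by $[n]$. Let $w_x$ be the concatenation selected by $x$, and put $L_x=\{w_x\}$. Conditions (G1) and (G3) are immediate. For (G2), join the prefix trees of the $k$ permitted sets of words in series. This uses at most $kn^2+1$ states. □

#### 5.2.2 Two Lemmas for the Nilpotent Case

For a formal word $U$ in symbols $a,b$, let $|U|_a$ and $|U|_b$ be its letter counts. Let $|U|_{ab}$ be the number of pairs of positions holding an $a$ and a later $b$. When $a$ and $b$ stand for words over $\Sigma$, we also regard $U$ as a word over $\Sigma$.

**Lemma 5.2.** *Let $M$ be virtually nilpotent but not virtually abelian. There are words $a,b\in\Sigma^*$, neither a prefix of the other, and a constant $C$ such that, for formal words $U$ in $a,b$:*

1. *$\pi(U)$ determines $|U|_a$, $|U|_b$ and $|U|_{ab}$;*
2. *if $v,w\in\Sigma^*$ and $\pi(vU)=\pi(w)$, then $|U|_b\le C(|v|+|w|)$.*

*Proof.* Let $M$ generate the virtually nilpotent group $G$. Let $N$ be a nilpotent normal subgroup of finite index, with lower central series $N=\gamma_1\supseteq\gamma_2\supseteq\cdots$.

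We first show that $\gamma_2/\gamma_3$ is infinite. Each $\gamma_{i+1}/\gamma_{i+2}$ is a quotient of $(\gamma_i/\gamma_{i+1})\otimes(N/\gamma_2)$. So if $\gamma_2/\gamma_3$ were finite, $\gamma_2$ would be finite, and so would every conjugacy class of $N$. The center of $N$ is the intersection of the centralizers of finitely many generators, and would have finite index. Then $M$ would be virtually abelian.

The abelian group $\gamma_2/\gamma_3$ is generated by the commutators of the generators given by Fact 4.2. Hence there are words $u,u'$ with values in $N$ whose commutator has infinite order in $N/\gamma_3$. The words $uu'$ and $u'u$ are distinct and have equal length. Therefore neither of

$$a=uu'u,\qquad b=u'uu'$$

is a prefix of the other.

Work in $N/\gamma_3$, where commutators are central and bilinear. The element $c=[a,b]=a^{-1}b^{-1}ab$ equals $[u,u']^3$, so it has infinite order. Using $ab=bac$ we obtain

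$$U=b^{|U|_b}a^{|U|_a}c^{|U|_{ab}},\qquad [U,b]=c^{|U|_a},\qquad [a,U]=c^{|U|_b}.$$

The last two identities recover the letter counts, and the first then recovers $|U|_{ab}$. This proves (1).

For (2), choose a homomorphism $\lambda:\gamma_2/\gamma_3\to\mathbb Z$ with $\lambda(c)\ne0$. The homomorphism $g\mapsto\lambda([a,g])$ from $N$ to $\mathbb Z$ sends $\pi(U)$ to $\lambda(c)|U|_b$. But $\pi(U)=\pi(v)^{-1}\pi(w)$ is a product of $|v|+|w|$ Schreier generators or their inverses, so its image is $O(|v|+|w|)$. □

**Lemma 5.3.** *Let $T_1\ge\dots\ge T_k\ge0$ be integers, and put $R_i=\sum_{j>i}T_j$. Suppose that $T_i\ge(R_i+2)^2$ for every $i$. Then no other nonincreasing sequence of $k$ nonnegative integers has both the same sum and the same sum of squares.*

*Proof.* Let $(T_i')$ have the same two sums. It suffices to show $T_1'=T_1$, since we can then remove the first terms and use induction. Write $T=T_1$ and $R=R_1$. The common sum of squares $Q$ satisfies

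$$T^2\le Q\le T^2+R^2<(T+1)^2.$$

Thus $T_1'\le T$. Suppose $T_1'=T-h$ with $h\ge1$. The other terms then sum to $R+h$.

If $h\le(T-R)/2$, then

$$Q\le(T-h)^2+(R+h)^2=T^2+R^2-2h(T-R-h)\le T^2+R^2-(T-R)<T^2.$$

Otherwise $T_1'<(T+R)/2$. Since $T\ge(R+2)^2\ge8R$,

$$Q\le T_1'(T+R)<\tfrac12(T+R)^2\le\tfrac{81}{128}T^2.$$

Both cases contradict $Q\ge T^2$. □

#### 5.2.3 Proof When $M$ Is Virtually Nilpotent

Take $a,b$ from Lemma 5.2. For $t\in\mathbb N^k$ define

$$W(t)=(a^kb)^{t_k}(a^{k-1}b)^{t_{k-1}}\cdots(ab)^{t_1},\qquad T_i=t_i+\dots+t_k.$$

This word contains $T_1$ copies of $b$. The $j$-th copy is immediately preceded by one $a$ for each $i$ with $j\le T_i$. Each of those $a$'s is followed by $T_1-j+1$ copies of $b$. Hence

$$|W(t)|_b=T_1,\qquad |W(t)|_a=\sum_iT_i,$$

$$|W(t)|_{ab}=\sum_i\sum_{j=1}^{T_i}(T_1-j+1)=\left(T_1+\tfrac12\right)\sum_iT_i-\tfrac12\sum_iT_i^2.$$

By Lemma 5.2(1), the value $\pi(W(t))$ determines $\sum T_i$ and $\sum T_i^2$.

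For $x\in[n]^k$ put

$$L_x=\{W(t)\mid t\equiv x \pmod n\}.$$

To define $w_x$, choose $t_k,t_{k-1},\dots,t_1$ in that order. Let $t_i$ be the least integer congruent to $x_i$ modulo $n$ that is at least $(R_i+2)^2$. Here $R_i=\sum_{j>i}T_j$ depends only on earlier choices. Set $w_x=W(t)$.

**(G1).** We have $R_k=0$ and $R_{i-1}\le(R_i+2)^2+2R_i+n$. Thus $|w_x|=O(R_0)=O(n^{2^{k-1}})$. If $\pi(W(t'))=\pi(w_x)$, then Lemma 5.3 gives $t'=t$. So $w_x\in[L_y]$ forces $y=x$.

**(G2).** Fix a box $F_1\times\dots\times F_k$, and first treat $a,b$ as letters. The automaton stores three numbers: the index $i$ of the current block, the number of completed factors $a^ib$ modulo $n$, and the number of $a$'s since the last $b$. It starts at $(k,0,0)$ and rejects if the third number exceeds $k$.

On completing a factor $a^jb$, it requires $1\le j\le i$. If $j=i$, it increments the count. If $j<i$, it checks that the count is in $F_i$ and that $0\in F_h$ for $j<h<i$, and then enters block $j$ with count $1$. It accepts when no $a$ is pending, the count is in $F_i$, and $0\in F_h$ for all $h<i$.

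This uses $k(k+1)n$ states. Neither of $a,b$ is a prefix of the other, so spelling them out over $\Sigma$ preserves determinism and multiplies the size by a constant.

**(G3).** By Lemma 5.2(2), $\pi(vW(t))=\pi(w)$ implies that every $t_i$ is at most $C(|v|+|w|)$. Test each of these polynomially many $t$ with the word problem.

This completes the proof of Theorem 5.2. □

#### 5.2.4 Unions of Boxes

**Lemma 5.4.** *Fix one of the grids just constructed, and one of the classes NFA, DFA or CFG. For every large $n$ in the grid there is a word $v$ of length $O(\log n)$ such that the concepts $C_F=[vL_F]$ satisfy:*

1. *$vw_x\in C_F$ if and only if $x\in F$;*
2. *if $F$ is a union of at most $n^3$ boxes, then $C_F$ has size at most $n^6$.*

*In the single case of DFA with injective $\pi$, (2) is asserted only for unions of a number of boxes bounded independently of $n$.*

*Proof.* Statement (1) holds for every $v$, by cancellation and (G1). For NFA and CFG, take $v$ empty and form the union of the automata in (G2), or of their right-linear grammars. The size is $O(n^5)$.

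For DFA, note that $|\Sigma|\ge2$, because a cancellative monoid with one generator embeds in a cyclic group.

Suppose $\pi$ is not injective, and take $u\ne u'$ with $\pi(u)=\pi(u')$. We may assume that neither word is a prefix of the other. Indeed, if $u'=uz$ then $\pi(z)=1$, and we can use the pair $\alpha,z\alpha$ for a letter $\alpha$ that does not begin $z$.

Put $h=\lceil3\log_2n\rceil$ and $v=u^h$. The words of $\{u,u'\}^h$ form a prefix code, and all have value $\pi(v)$. Their prefix tree has $O(n^3)$ nodes and at least $n^3$ leaves. Attach the automaton of each box to a separate leaf. The resulting DFA has $O(n^5)$ states and represents $C_F$.

If $\pi$ is injective, the grid is that of Section 5.2.1. Take $v$ empty. Read the $k$ blocks with the prefix trees of $A_1,\dots,A_k$, remembering which boxes have been violated. For a bounded number of boxes this takes $O(n^2)$ states. □

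### 5.3 The Unconditional Characterization

**Theorem 5.3.** *Let $M$ be cancellative, and let $\mathcal C$ be $\mathrm{NFA}(\pi)$ or $\mathrm{DFA}(\pi)$. The following are equivalent.*

1. *$M$ is virtually abelian.*
2. *$\mathcal C$ has a polynomial dictionary.*
3. *$\mathcal C$ has polynomial dimension.*
4. *$\mathcal C$ is SQ-learnable.*

*Proof.* Theorem 5.1 gives (1)⇒(2). For (2)⇒(3), use the indicators of the dictionary members as coordinates.

For (2)⇒(4), put $\eta=\epsilon/(2|\mathcal D_s|)$. For each member, estimate to within $\eta$ the probability that an example is negative and lies in that member. Output the union of the members whose estimate is at most $\eta$. This union contains the target and has error at most $\epsilon$.

Now suppose that (1) fails, and take a $k$-grid. For $\sigma=(\sigma_{i,j})\in\{\pm1\}^{kn}$ define

$$\chi_\sigma(x)=\prod_{i=1}^k\sigma_{i,x_i}.$$

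The set where $\chi_\sigma=1$ is a union of $2^{k-1}$ boxes. By Lemma 5.4, some concept of size at most $s=n^6$ gives each $vw_x$ the label $\chi_\sigma(x)$. For distinct $x$, the functions $\sigma\mapsto\chi_\sigma(x)$ are distinct monomials, and so are orthogonal.

*Failure of (3).* Forster's theorem [8] states that a real matrix with the strict sign pattern of a $p\times q$ sign matrix $X$ has rank at least $\sqrt{pq}/\|X\|$, where $\|X\|$ is the spectral norm. The matrix $(\chi_\sigma(x))$ has $2^{kn}$ rows and $n^k$ orthogonal columns, so its norm is $2^{kn/2}$. One extra coordinate makes all signs strict on a finite set. Thus $\Phi_s$ needs at least $n^{k/2}-1=s^{k/12}-1$ coordinates. Since $k$ is arbitrary, (3) fails.

*Failure of (4).* We use the orthogonality method of [4]. Suppose a learner exists, and put $\epsilon=1/4$. On any fixed grid $\log\ell=O(\log n)$. Hence there is an integer $e\ge1$, independent of $k$, such that the tolerance is at least $n^{-e}$ for large $n$. Take $k=2e+2$, a uniform $\sigma$, and the uniform distribution on the words $vw_x$.

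Write a query on an example $w$ with label $y=\pm1$ as $\phi_0(w)+y\phi_1(w)$, where $|\phi_1|\le1$. Its expectation differs from $\mathbb E\phi_0$ by

$$P(\sigma)=n^{-k}\sum_x\phi_1(vw_x)\chi_\sigma(x).$$

This polynomial has degree at most $k$, and $\|P\|_2\le n^{-k/2}=n^{-e-1}$. The hypercontractive inequality [19, Theorem 9.21] gives $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$. By Markov's inequality, for every fixed $q$,

$$\Pr_\sigma\big[|P(\sigma)|>n^{-e}\big]=O(n^{-q}).$$

Fix the learner's coins and answer each query by $\mathbb E\phi_0$. The resulting queries and hypothesis do not depend on $\sigma$. There are polynomially many queries, so with probability $1-o(1)$ all these answers are within tolerance. The same bound, with the hypothesis in place of $\phi_1$, shows that its error is at least $1/2-n^{-e}$ with probability $1-o(1)$.

Consider the valid oracle that returns $\mathbb E\phi_0$ whenever this is within tolerance, and the true value otherwise. Averaging over the coins gives a $\sigma$ on which the learner fails against this oracle with probability $1-o(1)$. □

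### 5.4 The Characterization of Polynomial Learnability

**Theorem 5.4.** *Suppose Assumption A holds, and let $\pi$ map $\Sigma^*$ onto a cancellative monoid $M$.*

1. *Each of $\mathrm{NFA}(\pi)$ and $\mathrm{DFA}(\pi)$ is polynomially learnable if and only if $M$ is virtually abelian.*
2. *Suppose the word problem is in $P$. Then $\mathrm{NFA}(\pi)$ is learnable with queries if and only if $M$ is virtually abelian. The class $\mathrm{DFA}(\pi)$ is learnable with queries if and only if $M$ is virtually abelian or $\pi$ is injective.*
3. *Each of $\mathrm{NFA}(\pi)$, $\mathrm{DFA}(\pi)$ and $\mathrm{CFG}(\pi)$ is predictable if and only if $M$ is virtually nilpotent.*
4. *$\mathrm{CFG}(\pi)$ is polynomially learnable if and only if $M$ is finite.*

*The positive statements do not need Assumption A.*

#### 5.4.1 Pseudorandom Unions of Boxes

**Lemma 5.5.** *Suppose Assumption A holds. For every $d\ge1$ there is a $k$ with the following property. For all large $n$ there are an injection $\mathrm{tr}:[n]^d\to[n]^k$ and functions $f_\sigma:[n]^d\to\{0,1\}$, indexed by $\sigma\in\{0,1\}^n$, such that:*

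1. *for uniform $\sigma$, polynomial-size circuits distinguish the table of $f_\sigma$ from a uniform table only with negligible advantage;*
2. *some union $E_\sigma$ of a bounded number of boxes contains $\mathrm{tr}(j)$ exactly when $f_\sigma(j)=1$;*
3. *the complement $Z$ of the image of $\mathrm{tr}$ is a union of at most $kn^2$ boxes.*

*Proof.* Split the $n^2$ outputs of the generator into $n$ blocks $\Gamma^j(\sigma)$, $j\in[n]$, of $n$ bits each. For some constant $r$ we can write

$$\Gamma^j(\sigma)_i=P_{j,i}\big(\sigma_{\eta_1(j,i)},\dots,\sigma_{\eta_r(j,i)}\big),$$

with Boolean predicates $P_{j,i}$. Let $f_\sigma(j_1,\dots,j_d)$ be bit $0$ of

$$\Gamma^{j_1}\big(\Gamma^{j_2}(\cdots\Gamma^{j_d}(\sigma)\cdots)\big).$$

The whole table is produced by a tree of at most $dn^{d-1}$ applications of the generator. As in [9], replace their outputs by uniform strings one at a time, parents before children. Each replacement concerns a uniform seed that is used nowhere else, and so is undetectable up to negligible advantage. This proves (1).

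For large $n$, identify the $2^{2^r}$ predicates with elements of $[n]$. Consider the complete $r$-ary tree of depth $d$. A point of $[n]^k$ will consist of coordinates $j_1,\dots,j_d$, a coordinate $i_\nu$ for each node $\nu$, and a coordinate $p_\nu$ for each internal node. Thus $k$ depends only on $r$ and $d$.

Impose $i_{\mathrm{root}}=0$. For each internal node $\nu$ at depth $h-1$, with children $\nu1,\dots,\nu r$, also impose

$$p_\nu=P_{j_h,i_\nu},\qquad i_{\nu t}=\eta_t(j_h,i_\nu)\quad(1\le t\le r).$$

For each $j\in[n]^d$ these equations have exactly one solution, which we call $\mathrm{tr}(j)$. It describes a formula for $f_\sigma(j)$, with gates $p_\nu$ and with inputs $\sigma_{i_\nu}$ at the leaves.

There are at most $k$ equations, and each gives one coordinate as a function of at most two others. Once those others are fixed, the points violating the equation form a box. This proves (3).

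Finally, choose a predicate at every internal node and a bit at every leaf. Consider the points whose coordinates $p_\nu$ are the chosen predicates, and for which $\sigma_{i_\nu}$ is the chosen bit at each leaf. They form a box. Let $E_\sigma$ be the union of these boxes over the choices whose formula evaluates to $1$. The number of choices depends only on $r$ and $d$. This proves (2). □

#### 5.4.2 Proof of Theorem 5.4

**Positive statements.** Theorem 5.1 covers the virtually abelian cases of (1) and (2).

If $\pi$ is injective, use Angluin's algorithm [2] in the form due to Rivest and Schapire [21]. It needs $O(s)$ equivalence queries and $O(s^2+s\log\ell)$ membership queries. Each equivalence query is simulated by a random sample in the usual way.

If $M$ is virtually nilpotent, accept exactly the words with the same value as some positive example. This hypothesis is consistent, and is one of at most $2^{\beta(\ell)}$ possibilities. So $\epsilon^{-1}(\beta(\ell)+\ln\delta^{-1})$ examples suffice, which proves predictability. For finite $M$ the bound is independent of $\ell$, as (4) requires.

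**Negative statements in (1)–(3).** Suppose a learner exists in a case excluded by the theorem. We run it with $\epsilon=\delta=1/4$ and $s=n^6$, on the words $vw_x$ of Lemma 5.4.

In (1) and (2), the number of labels is polynomial in $s$ and $\log\ell$, and $\log\ell\le n$ for large $n$ on any fixed grid. In (3), we use the grid of Section 5.2.1, so $\ell\le n^2$ for large $n$. In each case there is an integer $e$, *independent of $k$*, such that the learner uses at most $n^e$ labels for large $n$.

Put $d=e+1$, take $k$ from Lemma 5.5, and fix a $k$-grid. The running time is now bounded by a polynomial in $n$.

For any table $f:[n]^d\to\{0,1\}$ let

$$F(f)=Z\cup\{\mathrm{tr}(j)\mid f(j)=1\}.$$

We describe a test that is given $f$, and has $v$, the words $w_x$ and the map $\mathrm{tr}$ as polynomial-size advice. It simulates the learner on the target $C_{F(f)}$.

- To supply an example, it chooses a uniform $j\in[n]^d$ and returns $vw_{\mathrm{tr}(j)}$ with label $f(j)$.
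- To answer a query $w$ in case (2), it uses (G3) to decide whether $w\in[vL_x]$ for some $x\in F(f)$.
- It rejects if the learner exceeds its label bound, or if the learner or its hypothesis exceeds its time bound.
- Otherwise it evaluates the hypothesis on every $vw_{\mathrm{tr}(j)}$. It accepts if the results agree with $f$ in at least three quarters of the positions.

Suppose $f=f_\sigma$. Then $F(f)=Z\cup E_\sigma$ is a union of at most $n^3$ boxes. By Lemma 5.4 the target has size at most $s$, so the test accepts with probability at least $3/4$.

The exceptional case of Lemma 5.4, DFA with injective $\pi$, arises only in (1) and (3), where there are no queries. There the simulation is also a correct run on the target $C_{E_\sigma}$, which has size at most $s$. The same conclusion follows.

Now suppose $f$ is uniform. Fix the learner's coins and the positions of its examples. The run is determined by at most $n^e$ label bits, so at most $2^{n^e}$ hypotheses can result. By Hoeffding's inequality, a fixed hypothesis agrees with $f$ in at least three quarters of the positions with probability at most $\exp(-n^d/8)$. The test therefore accepts with probability at most

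$$2^{n^e}\exp(-n^{e+1}/8)=o(1).$$

Fixing the random choices by averaging gives polynomial-size circuits with advantage at least $1/2$ for infinitely many $n$. This contradicts Lemma 5.5(1).

**Negative statement in (4).** If $M$ is not virtually abelian, the same argument applies, using Lemma 5.4 for grammars.

If $M$ is infinite and virtually abelian, Fact 4.2 gives a word $z$ whose value has infinite order. Put

$$w_x=z^{x_1+x_2n+\dots+x_kn^{k-1}},\qquad L_x=\{w_x\}.$$

Then (G1) holds. For a box $F$, the language $L_F$ has a grammar of size $O(n\log n)$. It uses $O(\log n)$ nonterminals for the powers $z^{2^h}$, and one production of length $O(\log n)$ for each $z^{yn^{i-1}}$ with $y\in F_i$. So the conclusions of Lemma 5.4 hold for grammars, with $v$ empty, and the argument applies once more. □

#### 5.4.3 Two Consequences in Abe's Setting

**Corollary 5.1.** *Identify words over $\{a,b\}$ when they agree in $|w|_a$, $|w|_b$ and $|w|_{ab}$. Deterministic automata modulo this equivalence are predictable but not SQ-learnable. Under Assumption A they are neither polynomially learnable nor learnable with queries.*

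*Proof.* The three counts are the entries above the diagonal of the Parikh matrix of $w$ [18]. So $M$ embeds in the nilpotent group of $3\times3$ unitriangular integer matrices. It is not virtually abelian, because $a^h$ and $b^h$ fail to commute in $M$ for every $h\ge1$. Apply Theorems 5.3 and 5.4. □

Abe treats only the cases in which examples and concepts have the same encoding. His bit-map construction, combined with Lemma 5.5, settles a mixed case.

**Corollary 5.2.** *Under Assumption A, one-dimensional semilinear sets with binary bases and unary examples are not polynomially learnable.*

*Proof.* Let $B=(k+1)n$. For $1\le i\le k$ and $y\in[n]$ put

$$g(i,y)=B^{2k}+B^{k+i-1}+yB^{i-1}.$$

Encode $x\in[n]^k$ by the integer $\sum_ig(i,x_i)$. It is less than $(k+1)B^{2k}$, so its unary length is polynomial in $n$.

Any sum of numbers $g(i,y)$ equal to this integer has at most $k$ terms, and so has no carries in base $B$. Comparing digits shows that its terms are exactly the $g(i,x_i)$. Thus the linear set with offset $0$ and generators $\{g(i,y)\mid y\in F_i\}$ contains the encoding of $x$ exactly when $x\in F_1\times\dots\times F_k$.

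Consequently $E_\sigma$ is represented on these examples by a semilinear basis of binary size $O(n\log n)$. The argument of Section 5.4.2, without queries, now applies. □

## 6 Open Problems

The classification leaves open the monoids that are not cancellative, of which matrix monoids are a natural first case. We do not know whether one-way functions can replace Assumption A. Finally, the examples in our nilpotent grids have length about $n^{2^{k-1}}$. For the Heisenberg group, this leaves open whether $s^{O(\log\log\ell)}$ examples suffice, at fixed accuracy and confidence, for a learner running in time polynomial in $s$ and $\ell$.
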